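Claude

*Autonomous unpublished manuscript*

Research Article

# Evaluation Complexity of Stationary Filters at Every Level of Nonmonotonicity

A filter records the trade-off between an objective $f$ and $m$ constraint functions $c_i$, and a nonmonotone filter tolerates dominated entries. We determine how much this tolerance saves when the whole filter is to be made stationary. For an $\epsilon$-dense set of weights $\lambda\in[0,1]^m$, one must find evaluated points that are $\epsilon$-stationary for $f+\lambda^Tc$, none of which is beaten at its own weight by more than $\delta$ by another. We assume that the gradients are Lipschitz, that $f$ is bounded below, and that $c$ and its Jacobian are bounded. Convexity is not assumed. For $\epsilon^2\le\delta\le1$, the optimal dimension-free complexity of deterministic first order methods is $\Theta(\epsilon^{-2}\delta^{-1/2})$ if $m=1$ and $\Theta(\epsilon^{-m}\delta^{-1})$ if $m\ge3$. If $m=2$, it is $\epsilon^{-2}\delta^{-1}$ up to a factor $\log^2(2\delta/\epsilon^2)$. For $\delta\le\epsilon^2$ it is $\Theta(\epsilon^{-m-2})$, the cost of solving every weighted problem from scratch. The upper bound is proved with an exponentially weighted volume of the dominated region.

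## 1. Introduction

We study the work needed to compute the trade-off between objective and constraints in the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)=0,\quad i=1,\dots,m, \tag{P}$$

where $f,c_i:R^n\to R$ are smooth and may be nonconvex. Write $g=\nabla f$, $c=(c_1,\dots,c_m)^T$, $A=(\nabla c_1,\dots,\nabla c_m)$, and

$$\ell(x,\lambda)=f(x)+\lambda^Tc(x),\qquad \Lambda=[0,1]^m .$$

A stationary point of $\ell(\cdot,\lambda)$ is a KKT point of (P) with a perturbed right-hand side. If the $c_i$ are smooth measures of violation, then $\lambda$ is a vector of penalty parameters, and $m=1$ is the setting of the classical filter. An *evaluation* returns $f,c,g,A$ at one point.

Fletcher and Leyffer [1] introduced filters to avoid choosing a penalty parameter. Global convergence was proved in [2], and filters with more than two criteria appear in [3]. Following the nonmonotone line search of Grippo et al. [4], Gould and Toint [5] measured progress by the area that the filter dominates, which allows dominated points to be accepted. Su, Liu, and Lu [6] relaxed this test further and reported better numerical results at higher levels of nonmonotonicity. The area measures the progress of the entire filter, but the theory in [5, 6] extracts only one stationary point from it. It also leaves open whether tolerating domination saves any work.

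In multiobjective optimization the dominated volume is called the hypervolume. For $m+1$ criteria it yields bounds containing the factor $\epsilon^{-2(m+1)}$ in the work of Custódio et al. [7] and Liuzzi and Lucidi [8]. Lapucci et al. [9] and Cristofari et al. [10] bound the work needed to make lists of nondominated points stationary. These are upper bounds for particular algorithms, with stopping rules that do not ask for all weights to be covered. For the cost of following convex problems along one parameter, see [11, 12].

These works suggest making the whole filter stationary, with the tolerated domination as a parameter.

**Definition 1.** An *$(\epsilon,\delta)$-filter* is a finite family of pairs $(x_j,\lambda_j)$, with $x_j$ evaluated and $\lambda_j\in\Lambda$, such that

- (F1) every point of $\Lambda$ is within distance $\epsilon$ of some $\lambda_j$;
- (F2) $\|\nabla_x\ell(x_j,\lambda_j)\|\le\epsilon$ for all $j$;
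- (F3) $\ell(x_j,\lambda_j)\le\ell(x_i,\lambda_j)+\delta$ for all $i,j$.

We call $\delta\in[0,\infty]$ the *level of nonmonotonicity*. The filter is *monotone* if $\delta=0$. In that case no entry with positive weights is dominated in the sense of [1]. Put

$$\bar\delta=\min\{1,\max\{\delta,\epsilon^2\}\},\qquad N(\epsilon,\delta)=\begin{cases}\epsilon^{-2}\bar\delta^{-1/2},&m=1,\\ \epsilon^{-m}\bar\delta^{-1},&m\ge2.\end{cases}\tag{1}$$

Assume that the gradients are Lipschitz, that $f$ is bounded below, and that $c$ and $A$ are bounded. Our main result has two parts, with constants independent of $n$.

- A deterministic algorithm finds an $(\epsilon,\delta)$-filter with $O(N(\epsilon,\delta))$ evaluations if $m\ne2$. If $m=2$, the bound has an extra factor $\log^2(2\bar\delta/\epsilon^2)$ (Theorem 10).
- For small $\epsilon$ and large $n$, every deterministic first order algorithm needs $\Omega(N(\epsilon,\delta))$ evaluations (Theorem 14).

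Thus a monotone filter costs $\Theta(\epsilon^{-m-2})$, as much as $\epsilon^{-m}$ unrelated gradient runs, and no use of warm starts improves this order. For $m\ge3$, the cost is inversely proportional to $\delta$ throughout $\epsilon^2\le\delta\le1$. We know of no earlier result that determines the dependence on $\delta$. Only evaluations are counted, and no claim is made about the cost of finding a single KKT point.

Section 2 describes the elementary step, Section 3 the filter technique, and Section 4 the algorithm. Section 5 proves the upper bound and applies it to a box of right-hand sides of (P). The last section proves the lower bound.

## 2. The Envelope and the Elementary Step

Let $X$ be the set of points evaluated so far. Its *envelope* is

$$V(\lambda)=\min_{x\in X}\ell(x,\lambda),\qquad\lambda\in R^m .$$

This function is concave, and it can only decrease as $X$ grows. A point attaining the minimum is called *best at $\lambda$*.

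Let $0<\epsilon\le1$, and let $h$ be the largest power of two with $h\le\epsilon/\sqrt m$. The grid $\Lambda_h=hZ^m\cap(0,1]^m$ satisfies (F1). Suppose that $\nabla f$ and the $\nabla c_i$ are $\nu$-Lipschitz, and put $L=(m+1)\nu$.

An *elementary step* at $\mu\in\Lambda_h$ takes a point $x$ that is best at $\mu$. If $\|\nabla_x\ell(x,\mu)\|\le\epsilon$, it records $x_\mu=x$. Otherwise it evaluates $x-\nabla_x\ell(x,\mu)/L$ and adds this point to $X$. To *serve* $\mu$ is to repeat elementary steps at $\mu$ until a point is recorded.

**Lemma 2.** *Each evaluation made by an elementary step at $\mu$ lowers $V(\mu)$ by at least $\epsilon^2/(2L)$.*

*Proof.* The gradient of $\ell(\cdot,\mu)$ is $L$-Lipschitz, so the step lowers $\ell(\cdot,\mu)$ by at least $\|\nabla_x\ell(x,\mu)\|^2/(2L)$. □

A weight $\mu$ is *settled* if $x_\mu$ has been recorded and $\ell(x_\mu,\mu)\le V(\mu)+\delta$. When all weights are settled, the pairs $(x_\mu,\mu)$ form an $(\epsilon,\delta)$-filter. The difficulty is that progress at one weight can unsettle others.

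## 3. A Localized Nonmonotone Filter Technique

In this section $\epsilon^2\le\delta\le1$. Put

$$\eta=\frac{\delta}{2^m+2m+4},$$

and let $a_0$ be the largest power of two with $a_0\le\sqrt\delta$. Then $h\le a_0\le1$.

A *cube* is a set $Q=q+(-a,0]^m$, where the side $a\in[h,a_0]$ is a power of two and the anchor $q$ lies in $aZ^m\cap(0,1]^m$. If $a<a_0$, the cube of side $2a$ containing $Q$ is its *parent*. Define

$$Q'=q+[-2a,2a]^m,\qquad Q''=q+[-4a,4a]^m,$$

$$D(Q)=V(q)-2^{-m}\sum_{\zeta\text{ vertex of }Q''}V(\zeta)\ \ge0 .$$

The cube is *flat* if $D(Q)\le\eta$. Suppose that it is flat and that $x_Q$ is best at $q$. The function $\ell(x_Q,\cdot)-V$ is convex and nonnegative, and its mean over the vertices of $Q''$ is $D(Q)$. Hence

$$0\le\ell(x_Q,\lambda)-V(\lambda)\le2^m\eta\qquad(\lambda\in Q''). \tag{2}$$

We shall serve the weights of a flat cube until $V$ falls more than $\delta$ below $\ell(x_Q,\cdot)$ somewhere on $Q'$.

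The order of service comes from a *tour* of $Q$. This is a finite rooted tree with transition probabilities, in which every node $v$ other than the root has a position $\xi_v\in Q'$. Some nonterminal nodes, including the root, are marked as *restarts*. We require that

1. at each nonterminal node $v$ that is not a restart, the expected position of the child is $\xi_v$;
2. every path from the root to a leaf visits all points of $Q\cap\Lambda_h$.

So a tour is a sequence of martingale excursions that covers the grid points of $Q$. Let $T_v$ be the expected number of restarts from $v$ onward, including $v$. The *cost* $T$ of the tour is the value at the root.

To count the cubes used, we replace the dominated area of [5, 6] by a weighted volume. Define the convex region

$$\mathcal D=\operatorname{conv}\{(f(x),c(x)):x\in X\}+\big([0,\infty)\times\{y\in R^m:\|y\|\le\eta\}\big)$$

and the functions

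$$Z(\lambda)=\int_{\mathcal D}e^{-(t+\lambda^Ty)/\eta}\,dt\,dy,\qquad U(\lambda)=-\eta\log Z(\lambda).$$

The same transform of a convex set underlies the entropic barrier [13]. Let $\pi_\lambda$ be the probability measure on $\mathcal D$ with density proportional to the integrand. Differentiation gives

$$\nabla U(\lambda)=E_{\pi_\lambda}y,\qquad-\Delta U(\lambda)=\eta^{-1}\min_{\bar y}E_{\pi_\lambda}\|y-\bar y\|^2\ge0, \tag{3}$$

where $\Delta$ is the Laplacian. The functions $Z$ and $U$ are used only in the analysis.

## 4. The Nonmonotone Filter Algorithm

Ties and free choices are resolved by any fixed rule.

**Algorithm A**

*Step 0.* Given $x_0$, $\nu$, $\epsilon$ and $\delta$, replace $\delta$ by $\min\{\delta,1\}$. Evaluate $x_0$ and set $X=\{x_0\}$.

*Step 1.* If all weights in $\Lambda_h$ are settled, stop. Otherwise choose an unsettled weight $\mu$.

*Step 2.* If $\delta\ge\epsilon^2$ and some cube containing $\mu$ is flat, call Algorithm B on the largest such cube and go to Step 1.

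*Step 3.* Otherwise make one elementary step at $\mu$ and go to Step 1.

**Algorithm B** (a call on a flat cube $Q$)

*Step 0.* Fix a point $x_Q$ that is best at the anchor. Write $W=V-\ell(x_Q,\cdot)$, where $V$ is always the current envelope. Start at the root of the tour given by Lemma 6.

*Step 1.* If the current node is a leaf, return. Otherwise move to a child $v$ that minimizes $W(\xi_v)+\delta T_v$.

*Step 2.* If $\xi_v\in Q\cap\Lambda_h$ has not been served in this call, serve it. Return at once if an evaluation makes $\min_{Q'}W<-\delta$. Otherwise go to Step 1.

By concavity, the test in Step 2 involves only the vertices of $Q'$. Step 1 is the method of conditional expectations, so Algorithms A and B are deterministic.

For $m\ge2$, the tours are built from the following random excursion, which involves no evaluations. Put $R=a/h$. Translate and rescale so that $Q\cap\Lambda_h=\{1,\dots,R\}^m$ and $Q'=[-R,3R]^m$. Let $r\ge1$ be a power of two with $M=R/r\ge2m$. The *block* with index $z\in\{1,\dots,M\}^m$ is $rz+(-r,0]^m$. The unit coordinate vectors are denoted by $e_i$.

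**Algorithm C** (an excursion at scale $r$)

*Step 0.* Restart at $rz_0$, where $z_0$ is a uniformly distributed block index. Set $t=0$.

*Step 1.* Stop if $t=M^2$ or $\|z_t-z_0\|_\infty>(M-1)/2$.

*Step 2.* If $z_t$ indexes a block containing a grid point that the tour has not visited, write one such point as $rz_t+y$. Otherwise put $y=0$. Draw a fair sign $\vartheta$ and move to $rz_t+\vartheta y$.

*Step 3.* Draw $z_{t+1}=z_t\pm me_i$ with probability $(1\pm\vartheta y_i/r)/(2m)$, $i=1,\dots,m$. Move to $rz_{t+1}$, increase $t$ by one, and go to Step 1.

Both moves have conditional mean zero, and all positions lie in $Q'$. Averaging over $\vartheta$ shows that $(z_t)$ is a simple random walk with step length $m$, whatever the earlier history.

## 5. The Complexity Properties

The following conditions are assumed for some $\nu>0$.

**Assumption**

(A1) The functions $f$ and $c_i$ have $\nu$-Lipschitz gradients on $R^n$.

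(A2) $f(x)\ge f(x_0)-\nu$ for all $x$.

(A3) $|c_i(x)|\le\nu$ and $\|\nabla c_i(x)\|\le\nu$ for all $x$ and $i$.

By (A3), an $(\epsilon,\delta)$-filter contains an $O(\epsilon)$-stationary point for every $\lambda\in\Lambda$. The letter $C$ denotes positive constants that depend only on $m$ and $\nu$ and may change from line to line. The box $\Omega=[-4,5]^m$ contains every $Q''$. At all times $V$ is $C$-Lipschitz, and $|V-f(x_0)|\le C$ on $\Omega$.

**Lemma 3.** *Algorithm A stops after at most $C\epsilon^{-m-2}$ evaluations and returns an $(\epsilon,\delta)$-filter.*

*Proof.* By Lemma 2, at most $C\epsilon^{-2}$ evaluations are made at each of the $h^{-m}$ weights. An iteration without an evaluation settles the chosen weight and unsettles no other. Hence the algorithm stops, and it does so only when all weights are settled. □

In Lemmas 4–9 we assume $\epsilon^2\le\delta\le1$. We first bound the cost of one call.

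**Lemma 4.** *A call of Algorithm B with a tour of cost $T$ makes at most $C\delta T/\epsilon^2$ evaluations.*

*Proof.* By (2) and the test in Step 2, we have $-\delta\le W\le0$ on $Q'$ until the call is interrupted. Consider $P=W(\xi_v)+\delta T_v$ at the current node $v$.

At a node that is not a restart, the mean of $W(\xi_u)+\delta T_u$ over the children $u$ is at most $P$, by Jensen's inequality. At a restart this mean is at most $\delta(T_v-1)\le P$. So no move increases $P$.

After the first move $P\le\delta(T-1)$, and $P\ge-\delta$ until an interruption. Each evaluation lowers $P$ by at least $\epsilon^2/(2L)$. There are therefore at most $1+2L\delta T/\epsilon^2$ evaluations, and $\delta T\ge\epsilon^2$. □

For $m\ge3$, call a family $\mathcal A$ of block indices *sparse* if

$$\sum_{z'\in\mathcal A\setminus\{z\}}\|z-z'\|_\infty^{2-m}\le\tfrac12\qquad\text{for all }z\in\mathcal A .$$

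An excursion *succeeds for* $\mathcal A$ if it executes Step 2 with $z_t\in\mathcal A$, and $\vartheta=1$ the first time that it does so.

**Lemma 5.** *There is $\kappa>0$, depending only on $m$, for which the following holds conditionally on all earlier excursions. If $m\ge3$, an excursion succeeds for a given sparse family $\mathcal A$ with probability at least $\kappa|\mathcal A|M^{2-m}$. If $m=2$, it succeeds for a given single block with probability at least $\kappa/\log M$.*

*Proof.* Let $\tau$ be the stopping time and $S_t=z_t-z_0$. Optional stopping gives

$$m^2E\tau=E\|S_\tau\|^2\ge\tfrac14(M-1)^2\Pr(\tau<M^2).$$

Also $E\tau\ge M^2\Pr(\tau=M^2)$. Hence $E\tau\ge M^2/C$.

Fix a block index $z$. For $t<\tau$, some change of the signs of the coordinates of $S_t$ makes $z-S_t$ a block index. Such changes preserve $\tau$ and the law of the walk. Since $z_0$ is uniform and independent of $(S_t)$,

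$$E\,\#\{t<\tau:z_t=z\}\ge(2M)^{-m}E\tau\ge M^{2-m}/C. \tag{4}$$

We use two standard estimates for simple random walk [14]. For $m\ge3$, the expected number of visits to a point at distance $d$ from the start is at most $C(1+d)^{2-m}$. For $m=2$, the expected number of visits to the start in $M^2$ steps is at most $C\log M$.

By the strong Markov property, the expected number of visits to $\mathcal A$, given that one occurs, is therefore at most $C$ in the first case of the lemma and $C\log M$ in the second. Sum (4) over $\mathcal A$ and divide by this bound. The sign $\vartheta$ costs another factor of two. □

**Lemma 6.** *A cube of side $Rh$ has a tour with*

$$T\le2\ \ (m=1),\qquad T\le C\log^2(2R)\ \ (m=2),\qquad T\le CR^{m-2}\ \ (m\ge3).$$

*Proof.* For $m=1$, start at $1$. From $j<R$, move to $-R$ with probability $1/(j+1+R)$ and to $j+1$ otherwise. This move has mean zero. After a move to $-R$, restart at $j+1$. The cost is at most $2$.

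For $m\ge2$, we run a prescribed list of excursions and then spend one restart on each grid point still unvisited. If $R<2m$, the list is empty. Assume $R\ge2m$. For $m=2$, run $\lceil2\kappa^{-1}\log^2R\rceil$ excursions at scale $1$. By Lemma 5, the expected number of unvisited points is at most one.

Let $m\ge3$. Excursions at one scale would lose a logarithm, so we use several. The induction below is in the spirit of the renormalization of vacant sets in [15]. Put $r_0=1$ and $r_{k+1}=r_k^4$ for $k\ge1$, where $r_1\ge64$ is a large power of two. For each $k$ with $R/r_k\ge2m$, in increasing order, *stage $k$* consists of $\lceil\omega_kR^{m-2}\rceil$ excursions at scale $r_k$. Here $\omega_k=r_k^{-1/8}$ for $k\ge1$, and $\omega_0$ is a large constant. The total number of excursions is at most $CR^{m-2}$.

Set $E_k=\kappa\omega_kr_k^{m-2}$, $d_0=1$, and $d_k=8\cdot63^mr_{k-1}^m$ for $k\ge1$. Since $m-2-1/8>m/4$, we can choose first $r_1$ and then $\omega_0$, depending only on $m$, so that

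$$E_k\ge2d_k,\qquad e^{-E_k/8}\le\tfrac12r_{k+1}^{-2m}\qquad(k\ge0). \tag{5}$$

Call a block of side $r_k$ *bad* if it contains an unvisited point after stage $k$. We claim that every sparse family $\mathcal A$ of such blocks satisfies

$$\Pr(\text{all blocks of }\mathcal A\text{ are bad})\le r_{k+1}^{-2m|\mathcal A|}. \tag{6}$$

Call a block *light* if it has at most $d_k$ unvisited points when stage $k$ begins, and *heavy* otherwise. Condition on the earlier stages, and let $\mathcal A_1$ be a sparse family of light blocks. If all of them end up bad, then every success for $\mathcal A_1$ visited a new point, so there were at most $d_k|\mathcal A_1|$ successes. By Lemma 5, the number of successes dominates a binomial variable with mean at least $E_k|\mathcal A_1|$. By (5) and Chernoff's inequality, this event has probability at most $e^{-E_k|\mathcal A_1|/8}$. This proves (6) for $k=0$, where all blocks are light.

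Let $k\ge1$. A heavy block contains more than $8\cdot63^m$ bad blocks of side $r_{k-1}$. Among them are nine whose indices have mutual $\|\cdot\|_\infty$-distances at least $32$.

Choose nine subblocks separated in this way in each member of a sparse family. The resulting family is sparse. Indeed, distinct members have index distance $d\ge2$, so their subblocks have index distance at least $64(d-1)\ge32d$. The defining sum is thus at most $8/32+9/64<1/2$.

There are at most $r_k^{9m}$ choices in each member. By induction, all members of a sparse family $\mathcal A_2$ are heavy with probability at most $(r_k^{9m}r_k^{-18m})^{|\mathcal A_2|}$. Summing over the partitions of $\mathcal A$ into light and heavy blocks bounds the left side of (6) by

$$\big(e^{-E_k/8}+r_k^{-9m}\big)^{|\mathcal A|}\le r_k^{-8m|\mathcal A|}.$$

This proves (6).

At the last stage we have $r_{k+1}>R/(2m)$. By (6), the expected number of unvisited points is at most $R^mr_{k+1}^{-2m}\le(2m)^m$. □

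We next count the calls, using the weighted dominated volume.

**Lemma 7.** *The following statements hold for $\lambda\in R^m$.*

(a) *If $V(\lambda)$ falls by at least $(2m+4)\eta$, then $Z(\lambda)$ at least doubles.*

(b) *If $Q$ has side $a$, its parent is not flat, and $\lambda\in Q''$, then $-\Delta U(\lambda)\ge\eta/(Ca^2)$.*

(c) *While $Z(\lambda)$ grows by a factor less than two, $-\Delta U(\lambda)$ keeps at least half of its initial value.*

*Proof.* For $p=(t,y)$, put $G(p)=(t+\lambda^Ty-V(\lambda)+\eta\|\lambda\|)/\eta$. This function is affine, its minimum on $\mathcal D$ is zero, and $\pi_\lambda$ has density proportional to $e^{-G}$.

(a) Define $G$ by the old region. The new region contains a point $p_0$ with $G(p_0)\le-(2m+4)$. The map $p\mapsto(p+p_0)/2$ sends the old region into the new one and lowers $G$ by at least $m+2$. So $Z(\lambda)$ grows by a factor of at least $2^{-m-1}e^{m+2}\ge2$.

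(b) Let $x$ be best at $\lambda$, and let $\widehat Q$ be the parent. The mean of $\ell(x,\cdot)-V$ over the vertices of $\widehat Q''$ is at least $D(\widehat Q)>\eta$. Hence there are a vertex $\zeta$ and a point $x'\in X$ with $\ell(x',\zeta)<\ell(x,\zeta)-\eta$. Put $d=\ell(x',\lambda)-\ell(x,\lambda)\ge0$. Then

$$(\lambda-\zeta)^T(c(x')-c(x))>d+\eta,\qquad\|\lambda-\zeta\|\le Ca .$$

Choose $\|y_0\|\le\eta$ with $\lambda^Ty_0=-\eta\|\lambda\|$, and define

$$p_0=(f(x),c(x)+y_0),\qquad p_1=p_0+\frac{\eta}{d+\eta}\big(f(x')-f(x),\,c(x')-c(x)\big).$$

Both points lie in $\mathcal D$ and have $G\le1$. Their $y$-components are at least $\eta/(Ca)$ apart.

The maps $F_i(p)=(p+p_i)/2$ send $\mathcal D$ into itself, and $G(F_ip)\le G(p)+1/2$ on $\mathcal D$. For every $\bar y$, a change of variables gives

$$E_{\pi_\lambda}\|y-\bar y\|^2\ge2^{-m-1}e^{-1/2}E_{\pi_\lambda}\|y(F_ip)-\bar y\|^2,\qquad i=0,1 .$$

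Add these inequalities and use $\|y(F_0p)-y(F_1p)\|\ge\eta/(Ca)$. The claim follows from (3).

(c) The new measure $\pi_\lambda$ is at least half of the old one. Apply (3). □

Number the states after the successive evaluations by $k=0,\dots,\bar k-1$. Append an artificial state $\bar k$ by subtracting $1$ from all stored values of $f$. Write $V_k,Z_k,U_k$ for the functions in state $k$. Write $D_k(\mu)$ for the value of $D$ on the cube of side $h$ with anchor $\mu$.

**Lemma 8.** *We have*

$$\sum_{k<\bar k}\int_\Omega(U_k-U_{k+1})(-\Delta U_k)\,d\lambda\le C, \tag{7}$$

$$\sum_{k<\bar k}\sum_{\mu\in\Lambda_h}\big(V_k(\mu)-V_{k+1}(\mu)\big)D_k(\mu)\le Ch^{2-m}. \tag{8}$$

*Proof.* By (3) and (A3), $\|\nabla U_k\|\le C$. On $\Omega$,

$$Z_0\ge C^{-1}\eta^{m+1}e^{-(f(x_0)+C)/\eta},\qquad Z_{\bar k}\le C\eta e^{-(f(x_0)-C)/\eta}.$$

Since $\eta\le1$, it follows that $U_0-U_{\bar k}\le C$ on $\Omega$. Put $w_k=U_k-U_{k+1}\ge0$. Green's formula gives

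$$\int_\Omega w_k(-\Delta U_k)\le\int_\Omega w_k(-\Delta U_k-\Delta U_{k+1})\le\int_\Omega\big(\|\nabla U_k\|^2-\|\nabla U_{k+1}\|^2\big)+C\int_{\partial\Omega}w_k .$$

The right side telescopes, which proves (7).

For (8), replace $D_k$ by the larger quantity $D_k+D_{k+1}$. Expand it over the pairs $(\mu,\mu')$ with $\mu'-\mu\in\{-4h,4h\}^m$. If $\mu'\in\Lambda_h$, the pair and its reverse together contribute

$$2^{-m}\big[(V_k(\mu)-V_k(\mu'))^2-(V_{k+1}(\mu)-V_{k+1}(\mu'))^2\big].$$

The sum over $k$ is at most $Ch^2$, and there are at most $Ch^{-m}$ such pairs. At most $Ch^{1-m}$ pairs have $\mu'\notin\Lambda_h$. Each contributes in total at most $Ch(V_0(\mu)-V_{\bar k}(\mu))\le Ch$. □

**Lemma 9.** *The sides $a$ of the cubes in all calls of Algorithm B, counted with multiplicity, satisfy*

$$\sum_{\rm calls}a^{m-2}\le C\delta^{-2}.$$

*Proof.* Consider a call on $Q$ that begins in state $k_0$. Suppose first that $Q$ is called again, the next time in state $k_1$. Then $V_{k_1}<\ell(x_Q,\cdot)-\delta$ at some $\zeta\in Q'$, where $x_Q$ belongs to the earlier call. For otherwise that call was completed, and every $\mu\in Q\cap\Lambda_h$ satisfies

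$$\ell(x_\mu,\mu)\le\ell(x_Q,\mu)\le V_{k_1}(\mu)+\delta .$$

The first inequality holds because $x_\mu$ was best at $\mu$ when last recorded. Thus $Q$ would contain no unsettled weight and would not be called.

So some evaluated $x$ has $\ell(x,\zeta)<\ell(x_Q,\zeta)-\delta$. Both sides are affine in $\zeta$, and hence the inequality persists on a half $H$ of the ball with center $\zeta$ and radius $2a$. This ball lies in $Q''$. By (2),

$$V_{k_0}-V_{k_1}\ge\delta-2^m\eta=(2m+4)\eta\ \text{ on }H,\qquad\operatorname{vol}H\ge a^m/C. \tag{9}$$

For the last call on $Q$, (9) holds with $k_1=\bar k$ and $H=Q$.

The integral of $V$ over $Q''$ falls by at most $Ca^m$ in total. By (9), each cube is called at most $C/\eta$ times. The cubes of side $a_0$ therefore contribute at most $Ca_0^{-2}/\eta\le C\delta^{-2}$ to the sum.

Now consider calls with $a<a_0$. For these, the parent is not flat in state $k_0$. Say that the call *occupies* $(k,\lambda)$ if

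$$\lambda\in H,\qquad k\ge k_0,\qquad Z_k(\lambda)<2Z_{k_0}(\lambda).$$

By (9) and Lemma 7(a), this forces $k<k_1$. So two calls on one cube never occupy the same pair. Also, for each $\lambda\in H$, the sum of $(U_k-U_{k+1})(\lambda)$ over the occupied $k$ is at least $\eta\log2$.

By Lemma 7(b) and (c), $-\Delta U_k(\lambda)\ge\eta/(Ca^2)$ at an occupied pair. A point $\lambda$ lies in at most $9^m$ sets $Q''$ of each side, and the sides are powers of two. Summing a geometric series from the smallest side involved gives

$$\sum_{\text{calls occupying }(k,\lambda)}\frac{\eta}{a^2}\le C\,(-\Delta U_k(\lambda)).$$

Multiply by $(U_k-U_{k+1})(\lambda)$, integrate over $\Omega$, and sum over $k$. The left side becomes at least $C^{-1}\eta^2\sum a^{m-2}$, and the right side is bounded by (7). □

**Theorem 10.** *Let (A1)–(A3) hold, $0<\epsilon\le1$, and $\delta\in[0,\infty]$. Algorithm A returns an $(\epsilon,\delta)$-filter after at most $CN(\epsilon,\delta)$ evaluations if $m\ne2$, and after at most $CN(\epsilon,\delta)\log^2(2\bar\delta/\epsilon^2)$ evaluations if $m=2$.*

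*Proof.* Lemma 3 covers $\delta<\epsilon^2$, and Step 0 reduces $\delta>1$ to $\delta=1$. Let $\epsilon^2\le\delta\le1$.

An evaluation in Step 3 occurs at a weight with $D_k(\mu)>\eta$. By Lemma 2 and (8), the number of these evaluations is at most

$$\frac{Ch^{2-m}}{\eta\epsilon^2}\le C\epsilon^{-m}\delta^{-1}\le CN(\epsilon,\delta).$$

For the calls of Algorithm B, combine Lemmas 4, 6 and 9. If $m\ge3$, they make at most

$$C\delta\epsilon^{-2}h^{2-m}\sum_{\rm calls}a^{m-2}\le C\epsilon^{-m}\delta^{-1}$$

evaluations. If $m=2$, there are at most $C\delta^{-2}$ calls, each costing at most $C\delta\epsilon^{-2}\log^2(2a_0/h)$, and $\log(2a_0/h)\le C\log(2\delta/\epsilon^2)$. If $m=1$, there are at most $a_0\sum a^{-1}\le C\delta^{-3/2}$ calls, each costing at most $C\delta\epsilon^{-2}$. □

The theorem also applies when right-hand sides are prescribed instead of weights. We use Fletcher's augmented Lagrangian, as in [16].

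**Corollary 11.** *In place of (A1)–(A3), suppose that $f,c\in C^3(R^n)$ have bounded derivatives of orders one to three, that $f$ is bounded below, and that $(A^TA)^{-1}$ exists and is bounded on $R^n$. Let evaluations also return second derivatives, and put $y=-(A^TA)^{-1}A^Tg$. Then, within the bound of Theorem 10, one obtains points $x_t$, $t\in\Lambda_h$, with*

$$\|c(x_t)-t\|+\|(g+Ay)(x_t)\|\le C\epsilon,\qquad|f(x_t)-f(x_{t'})|\le\delta+C(\epsilon+\|t-t'\|).$$

*Here the constants and the parameters of the method depend on the assumed bounds and on $x_0$.*

*Proof.* The function $y$ and its first two derivatives are bounded. Put $A^+=(A^TA)^{-1}A^T$ and $\rho=1+\sup\|A^+\nabla y\|$. Let $\hat c=\Pi\circ c$, where $\Pi$ is smooth with bounded values and derivatives, $\Pi(v)=v$ for $\|v\|\le R_0$, and $\|\Pi(v)\|\ge R_0$ otherwise. Define

$$F(x,t)=f+y^T(\hat c-t)+\tfrac\rho2\|\hat c-t\|^2=\big[f+y^T\hat c+\tfrac\rho2\|\hat c\|^2\big]+t^T\big[-y-\rho\hat c\big]+\tfrac\rho2\|t\|^2 .$$

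The two brackets satisfy (A1)–(A3), so Algorithm A applies to them. Each recorded point satisfies $F(x_t,t)\le F(x_0,t)$. For large $R_0$ this forces $\|\hat c(x_t)\|<R_0$, so $\hat c=c$ near $x_t$. At that point,

$$\nabla_xF=(g+Ay)+(\nabla y+\rho A)(c-t).$$

Since $A^+(g+Ay)=0$, multiplication by $A^+$ gives $\|c-t\|\le C\epsilon$. It follows that $\|g+Ay\|\le C\epsilon$. Finally, $|F(x_{t'},t)-f(x_{t'})|\le C(\epsilon+\|t-t'\|)$, and (F3) gives the last inequality. □

## 6. Some Worst-Case Problems

We construct problems whose nearly stationary points lie in $K+1$ layers. Condition (F3) forces a filter to stay in a single layer. Every layer except the last has a hidden weight for which it offers no stationary point, and finding that weight is the only way to reach the next layer. The chain $\psi$ below and the resisting oracle are adapted from Carmon et al. [17].

Fix functions on $R$ with Lipschitz derivatives and the following properties.

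- $\beta$ is nondecreasing, $\beta=0$ on $(-\infty,1/4]$, $\beta=1$ on $[3/4,\infty)$, and $\beta'\le4$.
- $0\le\alpha\le1$, $-1\le\alpha'\le0$, $\alpha'=-1$ on $[-1/4,1/4]$, and $\alpha=0$ on $[3/4,\infty)$.
- $\theta(0)=0$, $\theta'(t)=-|t|$ for $t\le1/2$, and $\theta'(t)=t-1$ for $t\ge1/2$. Thus $\min\theta=\theta(1)=-1/4$.
- $\varphi(t)=t$ on $[-2,2]$, $|\varphi|\le3$, and $0\le\varphi'\le1$.

Put $\Phi(t)=4-4\alpha(t/4)$ and

$$\psi(t,t')=\beta(-t)\Phi(-t')-\beta(t)\Phi(t'),\qquad\chi(v)=1-\beta(\|v\|^2).$$

Both partial derivatives of $\psi$ are nonpositive. The second equals $-1$ when $|t|\ge1\ge|t'|$. Also, $\psi$ vanishes for $|t|\le1/4$.

For $y\in R^K$, define

$$B(y)=\sum_{j=1}^K\theta(y_j)+\frac1{50}\sum_{j=1}^{K-1}\alpha(y_j)\beta(y_{j+1}).$$

For $0\le k\le K$, let $v_k\in R^K$ consist of $k$ ones followed by zeros.

**Lemma 12.** *If $\|\nabla B(y)\|<1/50$, then for some $k$,*

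$$\|y-v_k\|=\|\nabla B(y)\|,\qquad|B(y)+k/4|\le\tfrac12\|y-v_k\|^2 .$$

*If $k<K$, then also $\partial_{k+1}B(y)=-|y_{k+1}|$.*

*Proof.* The second sum contributes at most $1/10$ in absolute value to each partial derivative. Hence $\operatorname{dist}(y_j,\{0,1\})=|\theta'(y_j)|<1/4$ for all $j$. If $y_j$ were near $0$ and $y_{j+1}$ near $1$, we would have $\partial_jB=-|y_j|-1/50$, which is excluded. So $\|y-v_k\|_\infty<1/4$ for some $k$. The second sum vanishes on this neighborhood, and the claims follow from the definition of $\theta$. □

Let $\sigma=2\epsilon$, and let $J,K\ge1$ be integers. Let $r,s$ satisfy $\sigma\sqrt J\le r\le s/10$ and $Ks^2\le1$. Put $\mathcal B=2rZ^m\cap\Lambda$, and choose a point $b_k\in\mathcal B$ for each $0\le k<K$.

The variables are $u\in R^m$, $z\in R^K$, and $w^{k,b}\in R^J$ for $0\le k<K$ and $b\in\mathcal B$. With the convention $w^{k,b}_0=\sigma$, set

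$$H_{k,b}=\sum_{j=1}^J\psi\Big(\frac{w^{k,b}_{j-1}}\sigma,\frac{w^{k,b}_j}\sigma\Big)+\mathbf 1_{\{b=b_k\}}\,\psi\Big(\frac{w^{k,b}_J}\sigma,\frac{z_{k+1}}\sigma\Big),$$

$$p=\sigma^2\sum_{k=0}^{K-1}\sum_{b\in\mathcal B}\chi\Big(\frac{(u-b,\ z-sv_k)}r\Big)H_{k,b},$$

$$f=\tfrac12\|u\|^2+s^2B(z/s)+p,\qquad c_i=-\varphi(u_i),\qquad x_0=0. \tag{10}$$

The terms of $p$ have disjoint supports. In the variables divided by $\sigma$, each $H_{k,b}$ is $O(J)$, its gradient is $O(\sqrt J)$, and its Hessian is almost everywhere tridiagonal with bounded entries. By the product rule, there is an absolute constant $C_0\ge1$ such that

$$|p|\le C_0\sigma^2J,\qquad\|\nabla p\|\le C_0\sigma\sqrt J,\qquad\nabla p\text{ is }C_0\text{-Lipschitz}.$$

The Hessian of $B$ is also tridiagonal with bounded entries, and $s^2B\ge-1/4$. So (10) satisfies (A1)–(A3) with an absolute constant $\nu_0$.

Put $C_1=16C_0$ and $C_2=20C_1$. For $\epsilon\le1/C_2$, choose

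$$s=\min\{1,C_2\bar\delta^{1/2}\},\quad K=\lfloor s^{-2}\rfloor,\quad J=\begin{cases}\lfloor(s/(C_2\epsilon))^2\rfloor,&m=1,\\1,&m\ge2,\end{cases}\quad r=C_1\sigma\sqrt J .$$

These values meet the requirements above. Moreover,

$$\epsilon\le r/32,\qquad\epsilon+\|\nabla p\|\le r/8,\qquad|p|\le r^2/256. \tag{11}$$

Since $|\mathcal B|\ge(2r)^{-m}$ and $K\ge1/(2s^2)$, we have in both cases

$$N_0:=KJ|\mathcal B|\ge N(\epsilon,\delta)/C. \tag{12}$$

**Lemma 13.** *Every $(\epsilon,\delta)$-filter for (10) contains a point with $z_K\ne0$.*

*Proof.* Let $(x,\lambda)$ be an entry. By (F2) and (11), the vector with components $u_i-\lambda_i\varphi'(u_i)$ has norm at most $r/8$. Thus $|u_i|\le2$ and $\|u-\lambda\|\le r/8$.

Similarly, $\|\nabla B(z/s)\|\le r/(8s)<1/50$. By Lemma 12, $\|z-sv_k\|\le r/8$ for a unique $k$, which we call the *layer* of the entry. It suffices to find an entry in layer $K$.

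*An entry in layer $k<K$ has $\|\lambda-b_k\|>\epsilon$.* Otherwise $\|(u-b_k,z-sv_k)\|<r/2$, so $p=\sigma^2H_{k,b_k}$ near $x$. Consider the list

$$w^{k,b_k}_1,\ \dots,\ w^{k,b_k}_J,\ z_{k+1}.$$

If some member has modulus less than $\sigma$, the derivative of $\ell$ with respect to the first such member is at most $-\sigma$. This follows from the properties of $\psi$ and from $\partial_{k+1}B\le0$. If no member does, then $\partial\ell/\partial z_{k+1}\le-|z_{k+1}|\le-\sigma$. Both cases contradict (F2).

If $s=1$, then $K=1$, and (F1) applied at $b_0$ completes the proof. Let $s<1$, so that $\delta\le s^2/C_2^2$.

*All entries lie in the same layer.* Let $(x,\lambda)$ be in layer $k$, and let $\|\lambda'-\lambda\|\le2\epsilon$. Completing the square in $u$, and using Lemma 12 and (11), gives

$$\Big|\ell(x,\lambda')+\tfrac12\|\lambda'\|^2+\tfrac14ks^2\Big|\le\frac{r^2}{32}+\frac{r^2}{128}+\frac{r^2}{256}<\frac{r^2}2 .$$

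Suppose that two entries with weights at most $2\epsilon$ apart lie in different layers. The one with the smaller $k$ is then beaten at its own weight by at least $s^2/4-r^2>\delta$, contrary to (F3). The closed $\epsilon$-balls about the weights cover the connected set $\Lambda$. Hence any two weights are joined by a chain of weights with steps at most $2\epsilon$, and all entries have the same layer.

By (F1) and the first claim, this common layer is $K$. □

**Theorem 14.** *For every $m\ge1$ and $\nu>0$, there are $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $\delta\in[0,\infty]$. For all sufficiently large $n$, every deterministic first order algorithm that returns an $(\epsilon,\delta)$-filter on all problems on $R^n$ satisfying (A1)–(A3) makes at least $N(\epsilon,\delta)/C$ evaluations on one of them.*

*Proof.* Multiplying $f$ and $c$ by $\nu/\nu_0$ changes the tolerances, and hence $N$, only by constant factors. So we may take $\nu=\nu_0$.

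Let $n\ge m+K+2N_0$, and suppose that the algorithm always stops within $N_0$ evaluations. Write $x=(u,\xi)$. Let the $K+N_0$ variables $z_k$ and $w^{k,b}_j$ be the inner products of $\xi$ with orthonormal vectors. We choose these vectors and the points $b_k$ during the run. Each vector is taken orthogonal to the earlier vectors and to all queries so far, including the current one. Thus every variable whose vector is not yet chosen is zero at all past queries.

A query *touches* $(k,b)$ if $\|(u-b,z-sv_k)\|<r$. It touches at most one pair, and all other terms of $p$ vanish near it. We use two rules.

1. At the $j$th touch of $(k,b)$, for $j\le J$, choose the vector of $w^{k,b}_j$.
2. At the $(J+1)$st touch, declare $b\ne b_k$, unless this has already been declared for every other point of $\mathcal B$. In that case set $b_k=b$ and choose the vector of $z_{k+1}$.

We check that the answers do not depend on later choices. At the $j$th touch with $j\le J$, we have $w^{k,b}_j=\dots=w^{k,b}_J=0$. Hence all links of $H_{k,b}$ after the $j$th vanish near the query, including the optional last link.

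A touch of $(k,b)$ requires $z_1,\dots,z_k\ne0$, so the vectors of the $z_i$ are chosen in increasing order. If that of $z_i$ is not yet chosen, then $z_i=\dots=z_K=0$. The derivatives of $B(z/s)$ and of the active cutoff with respect to $z_i$ then vanish. Thus all values and gradients are determined by the choices already made.

The vector of $z_K$ can be chosen only after $K|\mathcal B|(J+1)>N_0$ touches. Once the algorithm stops or has made $N_0$ evaluations, choose the remaining vectors in the same way, and choose the remaining $b_k$ consistently with the declarations. This gives a fixed problem (10) that reproduces the run, and all its evaluated points have $z_K=0$. By Lemma 13, the output is not an $(\epsilon,\delta)$-filter. This contradiction and (12) prove the theorem. □

The proof uses (F3) only for returned entries whose weights are at most $2\epsilon$ apart. So the bound still holds when only neighboring entries must be consistent, and an algorithm cannot avoid it by discarding points.

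Three questions remain open. The first is whether a logarithmic factor is necessary when $m=2$. The second is whether the lower bound extends to randomized algorithms. The third is the complexity when (F3) is replaced by componentwise nondomination.
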